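# Exact Detection Limits of the Grid CUSUM Method for Nonparametric Regression under Strongly Mixing Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine how small a change in a regression function can be found by the Nadaraya–Watson CUSUM procedure of Yang, Li and Zhang (2020), when it uses $m\ge2$ deterministic grid points and their bandwidth selector. The regressor has a density bounded above and below on $[0,1]$. The data are polynomially strongly mixing and satisfy moment and pair-density conditions. The change is Hölder of order $s>1/2$ and is measured in $L_2$. For the Epanechnikov kernel, we prove that the best detection rate over all grids is exactly $\max\{(nm^3)^{-s/(2s+4)},n^{-s/(2s+1)}\}$. An equidistant grid can be polynomially worse than a grid of close pairs: as $m$ grows, its exact rate passes through the three phases $(nm)^{-s/(2s+4)}$, $m^{-s}$ and $n^{-s/(2s+1)}$. An equidistant grid on $[0.05,0.95]$ has the rate $n^{-s/(2s+4)}$ however large $m$ is. Above these rates, the procedure detects and locates every change with probability tending to one. Below them, it fails at both tasks already for independent Gaussian errors, with a deterministic threshold or with one computed from a fixed number of permutations. The lower bounds concern this procedure and not all tests.

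**Mathematics Subject Classification** Primary 62G10; Secondary 62G08, 62G20, 62M10

## 1 Introduction

A structural change in a regression function can be sought by fitting a curve before and after each time point and comparing the two fits. In a computation, the fits are compared at finitely many grid points. It is then natural to ask how many points are needed, where they should be placed, and which changes remain hidden from them.

For nonparametric time series regression, Su and Xiao (2008) and Mohr and Neumeyer (2020) constructed CUSUM tests from residuals. Mohr and Selk (2020) estimated the relative position of a fixed change at the rate $1/n$ without using a grid. Madrid Padilla et al. (2023) treated changes of a Hölder density under mixing through the full $L_2$-norm of a kernel CUSUM.

Yang, Li and Zhang (2020), following Wang (2008), compared two Nadaraya–Watson (N-W) fits directly. Their statistic $W$ adds up the squared differences over $m$ grid points. They proved strong consistency for a fixed $m$, a deterministic bandwidth, and a fixed change that is nonzero at some grid point. In their numerical work, they used an equidistant grid, selected the bandwidth $h$ by maximizing $h\max_tW$, and reported that $m$ had little effect. Their theory covers neither this selector nor a growing $m$.

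Two other lines of work are close to our question. In two-sample testing, Chwialkowski et al. (2015) and Jitkrittum et al. (2016) compared analytic kernel embeddings at finitely many locations, and Choi and Kim (2024) studied how many random features give minimax power. In sampling theory, Lu and Vetterli (2009) found that a band-limited function cannot be stably recovered from its Gaussian smoothings on a coarse lattice, and that nonuniform patterns remove the instability. Aldroubi et al. (2021) gave quantitative results, and Ulanovskii and Zlotnikov (2021) characterized the stable sets for a wide class of even kernels. The observation that even kernels miss a function which is odd about every lattice point belongs to this literature. To our knowledge, exact detection rates for a grid CUSUM statistic have not been obtained before.

We study the model
$$
Y_t=\begin{cases}\varphi_1(X_t)+\epsilon_t,&1\le t\le k,\\ \varphi_2(X_t)+\epsilon_t,&k<t\le n,\end{cases}\tag{1.1}
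$$
and call $D=\varphi_1-\varphi_2$ the change. As in Ingster (1993), we look for the smallest $L_2$-size at which all changes in a Hölder ball are detected.

There are three contributions, obtained for polynomial kernels under the assumptions of Section 3. Firstly, we prove a lower bound that holds for every deterministic grid, and we construct grids that attain it. Secondly, we find the exact rates of two equidistant grids, and these can be polynomially worse. None of the bounds has a logarithmic gap. Finally, we show that the bandwidth selector makes it unnecessary for a grid point to hit the change: the two points $1/3$ and $2/3$ detect every fixed bounded change. Our limits hold in probability, whereas those of Yang, Li and Zhang hold almost surely.

Section 2 describes the procedure and the grids. Section 3 states the assumptions and the theorems. Section 4 draws consequences for tuning, and Section 5 discusses the scope of the results. The proofs are collected in the appendix.

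The following notation is used throughout.

1. $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure, and $\|\cdot\|_{C^s}$ is the Hölder norm of order $s$.
2. For a grid $x_1,\dots,x_m$, we write $|v|_m=\{m^{-1}\sum_iv(x_i)^2\}^{1/2}$.
3. The positive constants $c$ and $C$ depend only on $r$, $\delta$ and the constants in the assumptions. We write $a\asymp b$ if $c\le a/b\le C$.
4. Limits are taken as $n\to\infty$. The grid and the model may depend on $n$, and $O_P$ bounds are uniform over all admissible ones.

## 2 Preliminary and methodology

Fix $0<\delta<1/2$. Let $\mathcal T_n$ be the set of integers in $[\delta n,(1-\delta)n]$, and suppose that $k\in\mathcal T_n$. Put $\theta=k/n$. For an integer $r\ge2$, we use the kernel
$$K(u)=(1-u^2)_+^{\,r-1}.$$
Up to normalization, $r=2,3,4$ give the Epanechnikov, biweight and triweight kernels. With the convention $0/0=0$, the N-W estimator and the CUSUM statistic are
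$$
\widehat\varphi_{a,b}(x;h)=\frac{\sum_{t=a}^bY_tK((X_t-x)/h)}{\sum_{t=a}^bK((X_t-x)/h)},
$$
$$
W(t;h)=\frac{t(n-t)}{n^2}\sum_{i=1}^m|\widehat\varphi_{1,t}(x_i;h)-\widehat\varphi_{t+1,n}(x_i;h)|^2,
$$
where $m\ge2$ and $x_1,\dots,x_m\in[0,1]$ are deterministic. For a set of bandwidths $\mathcal H\subset(0,1]$, define
$$
V(t,h)=\{nh\,W(t;h)/m\}^{1/2},\qquad T_n=\max_{t\in\mathcal T_n}\sup_{h\in\mathcal H}V(t,h).\tag{2.1}
$$
Let $(\widehat k,\widehat h)$ maximize $V$, with an arbitrary value if no maximizer exists, and put $\widehat\theta=\widehat k/n$. Thus $\widehat h$ maximizes $h\max_tW(t;h)$, which is the selector of Yang, Li and Zhang. A change is declared when $T_n$ exceeds a threshold $\xi_n$.

We single out three grids.

* The **inner grid** consists of $m$ equally spaced points from $0.05$ to $0.95$. For a uniform regressor, it is the population version of the percentile grid of Yang, Li and Zhang.
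* The **equidistant grid** is $x_i=i/(m+1)$.
* The **twin grid** is defined for $m\ge4$ and $0<\eta\le1/(16m)$. With $M=\lfloor m/2\rfloor+1$, it consists of the pairs $j/M\pm\eta$, $1\le j<M$, together with the point $0$ if $m$ is odd.

## 3 Asymptotics

Fix a constant $C_1\ge4$.

**Assumption 1.** The process $(X_t,\epsilon_t)$ is strictly stationary and strongly mixing, with $\alpha(t)\le C_1t^{-\gamma}$ for some $\gamma>3$. Moreover, ${\sf E}[\epsilon_t|X_t]=0$, ${\sf E}[\epsilon_t^2|X_t]\le C_1$, ${\sf E}e^{|\epsilon_t|/C_1}\le C_1$, and $|\varphi_1|,|\varphi_2|\le C_1$.

**Assumption 2.** The regressor takes values in $[0,1]$, where its density satisfies $1/C_1\le f\le C_1$. For all $t\ne0$, the density of $(X_0,X_t)$ has $L_p$-norm at most $C_1$, where $q=1-2/p$ satisfies $q(\gamma-1)>1$.

**Assumption 3.** The change satisfies $\|D\|_{C^s[0,1]}\le C_1$, where $s>1/2$.

**Assumption 4.** Every interval of length $\ell$ contains at most $C_1(1+m\ell)$ grid points. The bandwidth set is $\mathcal H=[h_*,1]$, where $h_*=\max\{1/(8m),n^{-\omega}\}$ and $1/(2s+1)<\omega<1/2$.

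Apart from the compact support and the lower bound on $f$, Assumptions 1 and 2 are weaker than the corresponding conditions of Yang, Li and Zhang, who take $\gamma>11/2$. Smoothness is required only of $D$, so $f$, $\varphi_1$ and $\varphi_2$ may be discontinuous. All three grids satisfy Assumption 4.

The lower bounds use only the *Gaussian model*. In it, the $X_t$ are uniform, the $\epsilon_t$ are $N(0,\sigma^2)$ with $\sigma\in\{1,2\}$, and all these variables are independent.

Let $\mathcal P_0$ and $\mathcal P_1(\rho)$ be the classes of models satisfying Assumptions 1–3 with $D=0$ and with $\|D\|_2\ge\rho$, respectively. The detection risk is
$$
\mathcal R_n(\xi,\rho)=\sup_{\mathcal P_0}{\sf P}(T_n>\xi)+\sup_{\mathcal P_1(\rho)}{\sf P}(T_n\le\xi).
$$
The first theorem compares $V$ with its population version. Define
$$
\Lambda_h(x)=\frac{{\sf E}[D(X_1)K((X_1-x)/h)]}{{\sf E}[K((X_1-x)/h)]},\qquad
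w_\theta(\tau)=\min\Big\{(1-\theta)\sqrt{\tfrac{\tau}{1-\tau}},\ \theta\sqrt{\tfrac{1-\tau}{\tau}}\Big\}.
$$

**Theorem 1.** *Under Assumptions 1, 2 and 4,*
$$
\max_{t\in\mathcal T_n}\sup_{h\in\mathcal H}\Big|V(t,h)-w_\theta(t/n)\sqrt{nh}\,|\Lambda_h|_m\Big|=O_P(1).
$$
*In particular, $T_n=O_P(1)$ when there is no change.*

Thus the search over times and bandwidths costs no logarithmic factor. We next define the rates
$$
\rho^{0}=n^{-\frac{s}{2s+1}},\qquad \rho^{\rm in}=n^{-\frac{s}{2s+2r}},\qquad
\rho^{\rm opt}=\max\big\{(nm^{2r-1})^{-\frac{s}{2s+2r}},\ \rho^0\big\},
$$
$$
\rho^{\rm eq}=\begin{cases}(nm^{2r-3})^{-\frac{s}{2s+2r}},& m\le n^{1/(2s+3)},\\ m^{-s},& n^{1/(2s+3)}<m\le n^{1/(2s+1)},\\ \rho^0,& m>n^{1/(2s+1)}.\end{cases}
$$

**Theorem 2.** *Suppose that Assumption 4 holds, and consider one of the following cases:*

* *the inner grid, with $\rho^*=\rho^{\rm in}$;*
* *the equidistant grid, with $\rho^*=\rho^{\rm eq}$;*
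* *the twin grid, with $4\le m\le n^{1/(2s+1)}$, $\eta=(\rho^{\rm opt})^{1/s}/16$ and $\rho^*=\rho^{\rm opt}$.*

*If $\rho_n/\rho^*\to\infty$, then*

*(i) $\mathcal R_n(\xi_n,\rho_n)\to0$ whenever $\xi_n\to\infty$ and $\xi_n=o(\rho_n/\rho^*)$;*

*(ii) $|\widehat\theta-\theta|=O_P(\rho^*/\rho_n)$ uniformly over $\mathcal P_1(\rho_n)$.*

If $m\le3$ or $m>n^{1/(2s+1)}$, then $\rho^{\rm eq}\asymp\rho^{\rm opt}$. Hence $\rho^{\rm opt}$ is attained for every $m\ge2$. For a fixed change, no smoothness is needed.

**Corollary 1.** *Suppose that Assumptions 1, 2 and 4 hold, the grid is equidistant with a fixed $m\ge2$, and $D$ is fixed with $\|D\|_2>0$. Then $\widehat\theta-\theta\to0$ in probability, and ${\sf P}(T_n>\xi_n)\to1$ whenever $\xi_n=o(\sqrt n)$.*

Our main result shows that the rates in Theorem 2 cannot be improved. It also covers the permutation threshold used by Yang, Li and Zhang. Fix $B\ge1$, and let $V^{(1)},\dots,V^{(B)}$ be computed as in (2.1) from $B$ independent uniform permutations of the pairs $(X_t,Y_t)$.

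**Theorem 3.** *Consider the inner grid with $\rho^*=\rho^{\rm in}$, the equidistant grid with $\rho^*=\rho^{\rm eq}$, or an arbitrary grid with $\rho^*=\rho^{\rm opt}$. Suppose that $\rho_n>0$ and $\rho_n/\rho^*\to0$.*

*(i) For all deterministic bandwidth sets $\mathcal H\subset(0,1]$ with $n\sup\mathcal H\to\infty$, and all deterministic thresholds $\xi_n$,*
$$\liminf_n\mathcal R_n(\xi_n,\rho_n)\ge1.$$

*(ii) Under Assumption 4, there are Gaussian models in $\mathcal P_1(\rho_n)$ with $\sigma=1$ for which*
$$
\liminf_n{\sf P}\Big(|\widehat\theta-\theta|\ge\frac{1-2\delta}4\ \text{ and }\ T_n<\min_{1\le j\le B}\max_{t\in\mathcal T_n}V^{(j)}(t,\widehat h)\Big)>0.
$$

On the event in (ii), the change is placed wrongly, and it is missed whichever quantile of the permuted statistics serves as the threshold. Reselecting the bandwidth for each permutation only increases those statistics.

The last theorem shows that the floor $\rho^0$ does not depend on the kernel.

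**Theorem 4.** *Consider any measurable rule that declares no change exactly when $(Y_1,\dots,Y_n)$ lies in a closed convex set that is symmetric about the origin and depends only on $X_1,\dots,X_n$. For some $c>0$, the sum of its maximal error probabilities over $\mathcal P_0$ and $\mathcal P_1(c\rho^0)$ is at least $1-o(1)$.*

With a deterministic threshold, this covers every kernel, grid and bandwidth set. It also covers local linear fits and aggregation by the supremum.

## 4 Practicalities

### 4.1 Selection of bandwidth and kernel

Suppose that $h$ is fixed in advance, and combine $2m$ disjoint bumps of width $1/(2m)$ and height $cm^{-s}$ with coefficients in $[-1,1]$. The $m$ equations $\Lambda_h(x_i)=0$ cut out a polytope of coefficients, and each vertex has at least $m$ coordinates equal to $\pm1$. Hence some change of size $cm^{-s}$ gives no population signal.

Theorem 2 goes below $m^{-s}$ because the edges of the windows sweep the space between the grid points as $h$ varies. A smoother edge reveals less. For fixed $m$, the rate is $n^{-s/(2s+4)}$ with the Epanechnikov kernel and $n^{-s/(2s+6)}$ with the biweight kernel.

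### 4.2 Selection of grid points

Take the Epanechnikov kernel. When $m\le n^{1/(2s+3)}$, a twin grid with about $m^{1/3}$ points has the same rate as an equidistant grid with $m$ points. For Lipschitz changes and $m\asymp n^{1/5}$, the exact rates are as follows.

| Grid | Inner | Equidistant | Twin (optimal) |
|---|---|---|---|
| Rate | $n^{-1/6}$ | $n^{-1/5}$ | $n^{-4/15}$ |

The inner grid reaches the two ends of the support only with wide windows. The equidistant grid nearly misses a change that is almost odd about every grid point. A close pair sees the odd part as well, through the difference of its two windows. The gap $\eta$ that we use for the pairs depends on $s$.

## 5 Conclusion and discussion

We have found the exact detection rates of the grid CUSUM procedure with a selected bandwidth, for two equidistant grids and for the best possible grid. Two points suffice for consistency, but the rate depends polynomially on both the number and the arrangement of the points.

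The lower bounds are not minimax bounds over all tests. In Gaussian white noise, the minimax detection rate is $n^{-2s/(4s+1)}$ (Ingster 1993), and statistics that are centred and studentized at each bandwidth, as in Horowitz and Spokoiny (2001), fall outside our theorems. The restriction to one regressor also matters. For any finite set in the plane, some nonzero compactly supported function has mean zero over every circle centred in that set (Agranovsky and Quinto 1996). No radial kernel centred at those points sees this function at any bandwidth.

## Appendix: Proofs

We first establish five lemmas. We use Davydov's inequality (Bosq 1998, Corollary 1.1): if the σ-fields generated by $U$ and $U'$ have mixing coefficient $\alpha$, then for $0<\lambda<1$,
$$|{\sf Cov}(U,U')|\le C_\lambda\,\alpha^{1-\lambda}\big({\sf E}|U|^{2/\lambda}\,{\sf E}|U'|^{2/\lambda}\big)^{\lambda/2}.$$

The first lemma controls the noise at all times and bandwidths together.

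**Lemma 1.** *Suppose that Assumptions 1, 2 and 4 hold. Let $U_t$ be $1$, $\varphi_1(X_t)+\epsilon_t$ or $\varphi_2(X_t)+\epsilon_t$. For an integer interval $I\subset[1,n]$, let $A_I(x;h)$ be the sum $\sum_{t\in I}U_tK((X_t-x)/h)$ minus its mean. Then*
$${\sf E}\max_I\sup_{h\in[h_*,1]}h^{-1/2}|A_I(\cdot\,;h)|_m\le C\sqrt n .$$

**Proof of Lemma 1.** Cover $[h_*,1]$ by the blocks $[a,2a]$ with $a=2^{-j}>h_*/2$, $j\ge1$. The function $\widetilde K(u)=-uK'(u)$ is bounded and supported in $[-1,1]$, and $h\,\partial_hK(u/h)=\widetilde K(u/h)$.

Give the set of triples $v=(i,h,L)\in\{1,\dots,m\}\times[a,2a]\times\{K,\widetilde K\}$ the uniform probability measure, and let $\|\cdot\|$ be the associated $L_2$-norm. Let $Z_{a,I}(v)$ be the sum $a^{-1/2}\sum_{t\in I}U_tL((X_t-x_i)/h)$ minus its mean. The inequality $\sup_{[a,2a]}F^2\le Ca^{-1}\int_a^{2a}(F^2+h^2F'^2)\,dh$ gives
$$\sup_{h\in[a,2a]}h^{-1/2}|A_I(\cdot\,;h)|_m\le C\|Z_{a,I}\|.\tag{A.1}$$

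*Covariances.* The condition $q(\gamma-1)>1$ is equivalent to $(1+q)(1-1/\gamma)>1$. We may therefore choose $\lambda>0$ such that
$$\gamma(1-\lambda)>3,\qquad \kappa:=(1+q)(1-\lambda-1/\gamma)-1\in(0,1).$$
By Hölder's inequality, $X_0$ and $X_t$, $t\neq0$, fall in two given intervals of length $4a$ with probability at most $Ca^{1+q}$. All moments of $U_t$ are bounded, and each summand $U_tL((X_t-x_i)/h)$ has mean $O(a)$. Hölder's and Davydov's inequalities now bound the covariance of two such summands at lag $t\ne0$ by
$$C\min\{a^{1+q},|t|^{-\gamma}\}^{1-\lambda}.$$
Splitting at $|t|=a^{-(1+q)/\gamma}$ shows that the sum over $t\ne0$ is at most $Ca^{1+\kappa}$. At lag zero the covariance is $O(a)$, and it is $O(a^2)$ for disjoint windows. Hence
$$|{\sf Cov}(Z_{a,I}(v),Z_{a,I}(v'))|\le C|I|\big(1\{|x_i-x_{i'}|\le4a\}+a^\kappa\big).\tag{A.2}$$

*Fourth cumulants.* Consider four summands whose ordered times have largest gap $d$. Replacing those after the gap by an independent copy makes their joint cumulant zero. By Davydov's inequality, this changes every mixed moment, and hence the cumulant, by at most $C(1+d)^{-\gamma(1-\lambda)}$. There are at most $C|I|(1+d)^2$ quadruples with largest gap $d$. All joint fourth cumulants of $Z_{a,I}$ are therefore bounded by $C|I|a^{-2}$.

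For centred variables, ${\sf Cov}(Z^2,Z'^2)=2{\sf Cov}(Z,Z')^2+{\rm cum}(Z,Z,Z',Z')$. Since $a\ge1/(16m)$, Assumption 4 shows that the indicator in (A.2) equals one for a fraction at most $Ca$ of the pairs $(i,i')$. Consequently,
$${\sf E}\|Z_{a,I}\|^2\le C|I|,\qquad {\sf Var}\|Z_{a,I}\|^2\le C|I|^2(a+a^{2\kappa})+C|I|a^{-2}.$$
For $N(I)=\max_a\|Z_{a,I}\|$, we obtain
$${\sf E}N(I)^4\le2\max_a({\sf E}\|Z_{a,I}\|^2)^2+2\sum_a{\sf Var}\|Z_{a,I}\|^2\le C(|I|^2+|I|n^{2\omega}).$$

*The maximum over time.* The function $N$ is subadditive. Every $I$ is a disjoint union of dyadic intervals, with at most two of each length. Therefore
$${\sf E}\max_IN(I)\le C\sum_{2^\ell\le n}\{n2^{-\ell}(4^\ell+2^\ell n^{2\omega})\}^{1/4}\le C\big(\sqrt n+n^{(1+2\omega)/4}\log n\big).$$
Since $\omega<1/2$, the lemma follows from (A.1). $\Box$

We now turn to the population signal. Extend $g=Df$ by zero outside $[0,1]$, and put
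$$G_h(x)=\int g(y)K((y-x)/h)\,dy,\qquad S=\sup_{h\in[h_*,1]}\sqrt h\,|\Lambda_h|_m .$$
For $x\in[0,1]$ and $h\le1$, the denominator of $\Lambda_h(x)$ is of order $h$. Thus
$$\sqrt h\,|\Lambda_h|_m\asymp h^{-1/2}|G_h|_m.\tag{A.3}$$
The next lemma shows that $S$ controls the integral of $g$ against functions that are even about the grid points.

**Lemma 2.** *Suppose that Assumption 2 holds and $D$ is bounded. Let $J=[a,32a]\cap[h_*,1]$. Let $E_1,\dots,E_m$ be smooth, even and compactly supported, with each $E_i'$ supported in $\{u:|u|\in J\}$. Then*
$$\Big|\Big\langle g,\sum_iE_i(\cdot-x_i)\Big\rangle\Big|\le CS\sqrt m\,\Big(\sum_{i=1}^m\sum_{\ell=1}^ra^{2\ell}\|E_i^{(\ell)}\|_2^2\Big)^{1/2}.$$

**Proof of Lemma 2.** The function $e(v)=E_i(\sqrt v)$ is constant near zero, smooth and compactly supported on $[0,\infty)$. Taylor's formula gives
$$e(v)=\frac{(-1)^r}{(r-1)!}\int_v^\infty(z-v)^{r-1}e^{(r)}(z)\,dz.$$
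Substituting $v=u^2$ and $z=h^2$, we get
$$E_i(u)=\int_JK(u/h)\mu_i(h)\,dh,\qquad \mu_i(h)=\sum_{\ell=1}^rc_{r,\ell}\,h^{\ell-1}E_i^{(\ell)}(h),$$
with numerical constants $c_{r,\ell}$. The inner product therefore equals $\sum_i\int_J\mu_i(h)G_h(x_i)\,dh$. By (A.3), $\sum_i\int_JG_h(x_i)^2dh\le Cma^2S^2$. The Cauchy–Schwarz inequality completes the proof. $\Box$

**Lemma 3.** *Suppose that Assumptions 2 and 3 hold, and let $\rho=\|D\|_2$. There is $c_0>0$ such that the following bounds hold for $0<b\le c_0\rho^{1/s}$.*

*(i) For the inner grid, if $h_*\le1/5$, then $S\ge c\rho b^r$.*

*(ii) For the equidistant grid, if $h_*=1/(8m)$ and $b\le1/m$, then $S\ge c\rho b^rm^{r-3/2}$.*

*(iii) For the equidistant grid, if $b\ge\max\{2/m,h_*\}$, then $S\ge c\rho\sqrt b$.*

*(iv) For the twin grid with $\eta=b$, if $h_*=1/(8m)$, then $S\ge c\rho b^rm^{r-1/2}$.*

**Proof of Lemma 3.** Extend $D$ to $\mathbb R$ by higher-order reflection (Hestenes 1941) followed by a cutoff. This operation is bounded in both $L_2$ and $C^s$. Convolve the extension, at scale $b'\le1$, with a smooth compactly supported kernel of order greater than $s$. The result $\psi$ satisfies $|\psi-D|\le Cb'^s$ on $[0,1]$ and $\|\psi^{(\ell)}\|_2\le C\rho b'^{-\ell}$.

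Given a small constant $c_1>0$, take $b'$ to be a large multiple of $b$, and then take $c_0$ small. We obtain
$$\|\psi-D\|_{L_2[0,1]}+b\|\psi'\|_2\le c_1\rho,\qquad \|\psi^{(\ell)}\|_2\le C\rho b^{-\ell}\quad(0\le\ell\le r).\tag{A.4}$$
Since $\langle g,D\rangle\ge\rho^2/C_1$ and $\|g\|_2\le C_1\rho$, we have $\langle g,\psi\rangle\ge c\rho^2$ when $c_1$ is small.

Take a smooth function $\chi$ supported in $[-3/4,3/4]$ whose integer translates sum to one. For an integer $M$, define the pieces $\psi_j(x)=\chi(Mx-j)\psi(x)$, $0\le j\le M$. They sum to $\psi$ on $[-1/(4M),1+1/(4M)]$, and
$$\sum_j\|\psi_j^{(\ell)}\|_2^2\le C\rho^2(M+1/b)^{2\ell}.\tag{A.5}$$

Suppose that $u_0$ is a piece, that each $u_{\nu+1}$ is the reflection of $u_\nu$ about a grid point, and that $u_N$ vanishes on $[0,1]$. Then
$$u_0=\sum_{\nu=0}^{N-1}(-1)^\nu(u_\nu+u_{\nu+1})\quad\text{on }[0,1],\tag{A.6}$$
and each term of the sum is even about a grid point.

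(i) Take $M=40$. Form the disjoint pairs $(x_i,x_{i+\lceil m/2\rceil})$, $i\le\lfloor m/2\rfloor$. The points of a pair are at a distance $d\ge0.45$.

Fix a pair, and repeatedly reflect each piece about the point of the pair that is farther from its centre. Each step increases the distance of the centre from the midpoint of the pair by $d$. The piece therefore leaves $[0,1]$ within three steps, and we stop when it does. At each step, its support lies at distances between $1/5$ and $1$ from the reflection point.

By (A.6), this writes $\psi$ on $[0,1]$ as a sum of two functions that are even about the two points. Averaging over the pairs gives $\psi=\sum_iE_i(\cdot-x_i)$ on $[0,1]$, with $\|E_i^{(\ell)}\|_2\le C\rho b^{-\ell}/m$. Lemma 2 with $a=1/5$ yields $c\rho^2\le CS\rho b^{-r}$.

(ii) Take $M=m+1$. Reflection about $x_i$ moves a centre $j/M$ to $(2i-j)/M$. Choose
$$i=2\ \text{ if } j\in\{0,1\},\qquad i=1\ \text{ if } j\in\{2,3,4\},\qquad i=j-1\ \text{ if } j\ge5,$$
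and stop when the index leaves $\{0,\dots,M\}$. An index $j\ge5$ moves to $j-2$. The remaining moves are $1\to3\to-1$ and $2\to0\to4\to-2$. Hence every path stops and uses each grid point at most twice.

At every step, $1\le|i-j|\le\min\{3,M-1\}$. The distances from the reflection point to the support thus lie in $[1/(8m),\min\{4/m,1\}]$. By (A.5) and (A.6), $\psi=\sum_iE_i(\cdot-x_i)$ on $[0,1]$, where
$$\|E_i^{(\ell)}\|_2\le4\sum_j\|\psi_j^{(\ell)}\|_2\le C\sqrt m\,\rho b^{-\ell}.$$
Since $mb\le1$, Lemma 2 with $a=1/(8m)$ yields $c\rho^2\le CSm^{3/2}\rho(mb)^{-r}$.

(iii) Put
$$\Psi(x)=\frac1{mb}\sum_i\psi(x_i)K\Big(\frac{x-x_i}b\Big),\qquad \Omega(x)=\frac1{mb}\sum_iK\Big(\frac{x-x_i}b\Big).$$
Since $2/m\le b\le1$, we have $\Omega\asymp1$ on $[0,1]$. Moreover, $|\Psi(x)-\Omega(x)\psi(x)|\le C\int_{x-b}^{x+b}|\psi'|$. By (A.4), $\|\Psi-\Omega D\|_{L_2[0,1]}\le Cc_1\rho$, so that $\langle g,\Psi\rangle\ge c\rho^2$ for small $c_1$.

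On the other hand, $|\psi|_m\le C(\|\psi\|_2+m^{-1}\|\psi'\|_2)\le C\rho$. Hence
$$\langle g,\Psi\rangle\le b^{-1}|\psi|_m|G_b|_m\le C\rho b^{-1/2}S.$$

(iv) Take $M=\lfloor m/2\rfloor+1\ge3$. Assign $\psi_j$ to the pair $z\pm\eta$, where $z=(j+1)/M$ for $j\le1$ and $z=(j-1)/M$ otherwise. Each pair is used at most twice.

Split $\psi_j(z+u)=e(u)+o(u)$ into its even and odd parts. The primitive $H(u)=\int_{-\infty}^uo$ is even and compactly supported. Let $\pi_1$ and $\pi_2$ be the uniform laws on $[-\eta,\eta]$ and on $\{-\eta,\eta\}$, and define the even functions
$$E_\pm=\tfrac12\,e*\pi_1\mp\tfrac1{2\eta}\,H*\pi_2 .$$
Then
$$E_+(u-\eta)+E_-(u+\eta)=\big((e+o)*\pi_1*\pi_2\big)(u).$$
The derivatives $E_\pm'$ are supported where $1/(8m)\le|u|\le2/M$, and $2/M\le\min\{4/m,1\}$. For $\ell\ge1$,
$$\|E_\pm^{(\ell)}\|_2\le\|\psi_j^{(\ell)}\|_2+\eta^{-1}\|\psi_j^{(\ell-1)}\|_2.$$

Summing over $j$ gives $\sum_iE_i(\cdot-x_i)=\psi*\pi_1*\pi_2$ on $[0,1]$. By (A.5), $\sum_i\|E_i^{(\ell)}\|_2^2\le C\rho^2b^{-2\ell}$. Also, $\|\psi*\pi_1*\pi_2-\psi\|_2\le2b\|\psi'\|_2\le2c_1\rho$. Lemma 2 with $a=1/(8m)$ therefore yields $c\rho^2\le CS\sqrt m\,\rho(mb)^{-r}$. $\Box$

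The following lemma constructs the changes that are hardest to see.

**Lemma 4.** *Let $f=1$ and $0<b\le1$, and write $\overline S=\sup_{0<h\le1}\sqrt h\,|\Lambda_h|_m$. In each case below, there is a $D$ satisfying Assumption 3 with $\|D\|_2\asymp\|D\|_\infty\asymp b^s$ and the stated bound.*

*(i) For any grid, $\overline S\le Cb^{s+1/2}$.*

*(ii) For any grid and $b\le1/m$, $\overline S\le Cb^{s+r}m^{r-1/2}$.*

*(iii) For the inner grid, $\overline S\le Cb^{s+r}$.*

*(iv) For the equidistant grid and $b\le1/m$, $\overline S\le Cb^{s+r}m^{r-3/2}$.*

**Proof of Lemma 4.** Fix a nonzero $\zeta\in C_c^\infty(0,1)$ with $|\zeta|\le1$. Given a set tiled by intervals $[y_j,y_j+\beta]$ with $\beta\asymp b$, put
$$Q(x)=\sum_j\zeta((x-y_j)/\beta),\qquad P=\beta^rQ^{(r)}.$$
If the set has measure bounded away from zero, then $D=c\beta^sP$ has the required norms. We use this $D$ in (i)–(iii), and bound $\overline S$ through (A.3).

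(i) Tile $[0,1]$. The trivial bound and one integration by parts give $|G_h|\le C\beta^s\min\{h,\beta\}\le C\beta^{s+1/2}\sqrt h$.

(ii) Divide $[0,1]$ into $6m$ equal cells. For each grid point, remove a cell containing it and the neighbours of that cell. At least $3m$ cells remain, and we tile them. Then $G_h(x_i)=0$ for $h<1/(6m)$.

The $r$th distributional derivative of $K(\cdot/h)$ is a measure of total variation $Ch^{1-r}$. Integrating by parts $r$ times gives
$$h^{-1/2}|G_h(x_i)|\le C\beta^{s+r}h^{1/2-r}.\tag{A.7}$$
For $h\ge1/(6m)$, this is the stated bound.

(iii) Tile $[0,1/40]$. Then $G_h(x_i)=0$ for $h<1/40$, and (A.7) applies otherwise.

(iv) Let $M=m+1$, and tile $[1/(3M),2/(3M)]$. Extend $P$ from $[0,1/M]$ to an odd function of period $2/M$. It is then odd about every grid point, and it still equals $\beta^rQ^{(r)}$ for a smooth $Q$ with $|Q|\le1$.

Fix $\chi_0\in C_c^\infty(0,1)$ equal to one on $[0.1,0.9]$, and take $D=c\beta^s\chi_0P$. It has the required norms, and $G_h(x_i)=0$ for $h<1/(3M)$. By oddness,
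$$G_h(x_i)=\frac{c\beta^s}2\int P(x_i+u)\,v(u)\,du,\qquad v(u)=\{\chi_0(x_i+u)-\chi_0(x_i-u)\}K(u/h).$$
On $[-h,h]$, the factor in braces is $O(h)$ and its derivatives are $O(1)$. By Leibniz's rule, $v^{(r)}$ is a measure of total variation at most $Ch^{2-r}$. Hence $h^{-1/2}|G_h(x_i)|\le C\beta^{s+r}h^{3/2-r}$. Since $r\ge2$, this gives the stated bound for $h\ge1/(3M)$. $\Box$

The last lemma transfers these bounds to the sample.

**Lemma 5.** *Let the $X_t$ be independent and uniform, let $D$ be bounded, and let $a_1,\dots,a_n\in[0,1]$ be deterministic. Let $I$ range over the intervals $[1,t]$ and $[t+1,n]$ with $t\in\mathcal T_n$. Write $\bar a_I$ for the average of the $a_t$ over $I$, and $\widehat N_I$ for the N-W fit to the responses $a_tD(X_t)$, $t\in I$. Then, for any grid,*
$$\max_I\sup_{0<h\le1}\sqrt{nh}\,\big|\widehat N_I(\cdot\,;h)-\bar a_I\Lambda_h\big|_m=O_P\big(\|D\|_\infty\sqrt{\log n}\big).$$

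**Proof of Lemma 5.** We may assume $\|D\|_\infty=1$, so that $|\widehat N_I|\le1$. For $h\le1/n$, the expression is at most $2$.

For larger $h$, let $\Gamma$ and $F$ be the numerator and the denominator of $\widehat N_I$. We have $\Gamma=\widehat N_IF$, also when $F=0$. Therefore
$$\widehat N_I-\bar a_I\Lambda_h=\frac{(\Gamma-{\sf E}\Gamma)-\widehat N_I(F-{\sf E}F)}{{\sf E}F},\qquad {\sf E}F\ge cnh.$$
Apply (A.1) to the two centred sums. Now $Z_{a,I}$ is a sum of independent centred Hilbert-space vectors with bounded second moments, so Doob's inequality gives ${\sf E}\max_I\|Z_{a,I}\|^2\le Cn$. Summing over the $O(\log n)$ blocks that cover $[1/n,1]$ proves the lemma. $\Box$

**Proof of Theorem 1.** Divide $[0,1]$ into equal cells of length $\ell\in[h_*/16,h_*/8]$. Consider the count in one cell among the first $\lceil\delta n\rceil$ regressors, or among the last $\lceil\delta n\rceil$. Its mean is of order $n\ell$, and the covariance calculation of Lemma 1 bounds its variance by $Cn\ell$. By Chebyshev's inequality, all these counts exceed half their means, except with probability at most $C/(n\ell^2)\to0$.

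Each interval $[x_i-h/2,x_i+h/2]$ with $h\in\mathcal H$ contains cells of total length at least $h/4$. Hence, with probability tending to one, every N-W denominator is at least $cnh$. On this event, $V$ is continuous in $h$ and has a maximizer.

For a fit with numerator $\Gamma$ and denominator $F$, put $\varphi^0={\sf E}\Gamma/{\sf E}F$. Then $|\varphi^0|\le C_1$ and
$$\Gamma/F-\varphi^0=\{(\Gamma-{\sf E}\Gamma)-\varphi^0(F-{\sf E}F)\}/F.$$
Splitting the sums at $k$ and using Lemma 1, we get $\sqrt{nh}\,|\Gamma/F-\varphi^0|_m=O_P(1)$ uniformly in $t$ and $h$.

The two functions $\varphi^0$ associated with a time $t$ differ by $\frac{n-k}{n-t}\Lambda_h$ if $t\le k$, and by $\frac kt\Lambda_h$ if $t\ge k$. Multiplying these factors by $\sqrt{t(n-t)}/n$ gives $w_\theta(t/n)$. The triangle inequality completes the proof. $\Box$

**Proof of Theorem 2.** On $[\delta,1-\delta]$, we have $w_\theta(\theta)\ge c$ and $w_\theta(\theta)-w_\theta(\tau)\ge c|\tau-\theta|$. Theorem 1 gives
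$$w_\theta(\theta)\sqrt n\,S-O_P(1)\le T_n\le w_\theta(\widehat\theta)\sqrt n\,S+O_P(1).$$
It follows that
$$T_n\ge c\sqrt n\,S-O_P(1),\qquad \sqrt n\,S\,|\widehat\theta-\theta|=O_P(1).\tag{A.8}$$
Since $T_n=O_P(1)$ on $\mathcal P_0$, it remains to show that $\sqrt n\,S\ge c\rho_n/\rho^*$ on $\mathcal P_1(\rho_n)$.

Put $b_n=(\rho^*)^{1/s}$. For large $n$, we have $2b_n\le c_0\rho_n^{1/s}$ and $h_*\le1/5$. Also, $h_*=1/(8m)$ whenever $m\le n^{1/(2s+1)}$. The required bound follows from Lemma 3 in each case.

* For the inner grid, use (i) with $b=b_n$. Here $\sqrt n\,b_n^{s+r}=1$.
* For the equidistant grid with $m\le n^{1/(2s+3)}$, use (ii) with $b=b_n\le1/m$. Here $\sqrt n\,b_n^{s+r}m^{r-3/2}=1$.
* For the equidistant grid with larger $m$, we have $b_n=\max\{1/m,n^{-1/(2s+1)}\}$. Use (iii) with $b=2b_n$. Here $\sqrt n\,b_n^{s+1/2}\ge1$.
* For the twin grid, we have $b_n\le1/m$. Use (iv) with $b=b_n/16$. Here $\sqrt n\,b_n^{s+r}m^{r-1/2}=1$. $\Box$

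**Proof of Corollary 1.** Choose $\psi\in C_c^\infty(\mathbb R)$ with $\langle g,\psi\rangle\ne0$. The reflection argument of Lemma 3(ii) applies to this $\psi$. For large $n$ we have $h_*=1/(8m)$, so Lemma 2 bounds $S$ below by a positive number that does not depend on $n$. The result follows from (A.8), which does not use Assumption 3. $\Box$

**Proof of Theorem 3.** Apply Lemma 4 with $b=(\rho^*)^{1/s}$. For $\rho^{\rm in}$, use part (iii). For $\rho^{\rm opt}$ and $\rho^{\rm eq}$, use parts (ii) and (iv), respectively, if $m\le n^{1/(2s+1)}$, and part (i) otherwise. In every case, $\sqrt n\,\overline S\le C$ and $\|D\|_2\asymp\rho^*$.

Multiply $D$ by the factor $\rho_n/\|D\|_2$, which tends to zero. Since $\rho^*\le n^{-s/(2s+2r)}$, the rescaled change satisfies
$$\|D\|_2=\rho_n,\qquad \sqrt n\,\overline S\to0,\qquad \|D\|_\infty\sqrt{\log n}\to0.$$
Take the Gaussian model with $\sigma=1$, $\varphi_1=D$, $\varphi_2=0$ and $k=\lceil\delta n\rceil$. Then $Y=\epsilon+d$, where $d_t=D(X_t)1\{t\le k\}$.

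Given the regressors, each $V(t,h)$ is a seminorm of the response vector, and so is $T_n$. Write the latter as $T_n[\cdot]$. Lemma 5 gives
$$T_n[d]\le\sqrt n\,\overline S+o_P(1)=o_P(1).\tag{A.9}$$
The same holds after an independent permutation of the observations, by conditioning on that permutation.

(i) The model $Y=2\epsilon$ belongs to $\mathcal P_0$. If $T_n[d]\le T_n[\epsilon]$, then $T_n[\epsilon+d]\le T_n[2\epsilon]$. Hence, for every $\xi$,
$$\mathcal R_n(\xi,\rho_n)\ge{\sf P}(T_n[2\epsilon]>\xi)+{\sf P}(T_n[\epsilon+d]\le\xi)\ge{\sf P}(T_n[d]\le T_n[\epsilon]).$$
By (A.9), it suffices to show that $T_n[\epsilon]$ is bounded away from zero in probability.

Take $t=\lfloor n/2\rfloor$ and $h\in\mathcal H$ with $nh\to\infty$. Let $N_i$ be the number of the first $t$ regressors at distance less than $h$ from $x_i$. It is binomial with mean between $nh/3$ and $nh$, so ${\sf P}(1\le N_i\le2nh)\to1$ uniformly in $i$. By Markov's inequality, at least half of the indices have this property with probability tending to one.

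For each such index, the first fit has conditional variance at least $1/N_i$. Given the regressors, $V(t,h)^2$ computed from $\epsilon$ is then a nonnegative Gaussian quadratic form with mean at least $c$. Diagonalizing it gives, for $y>0$,
$${\sf P}(V^2\le y\mid X)\le e\,{\sf E}[e^{-V^2/y}\mid X]\le e\,(1+2c/y)^{-1/2}.$$
This tends to zero as $y\to0$, which proves (i).

(ii) Number the original ordering by $j=0$, with $V^{(0)}=V$, and the permuted orderings by $j=1,\dots,B$. Let $u_j(t)$ indicate that observation $t$ is among the first $\lfloor n/2\rfloor$ in ordering $j$. For a constant $A>1$, put $A_0=A$ and $A_1=\dots=A_B=A^2$. Let ${\sf Q}$ be the joint law of the data and the permutations after adding
$$\mu_t=n^{-1/2}\sum_{j=0}^BA_ju_j(t)$$
to $Y_t$. Given the regressors and the permutations, this is a Gaussian shift. Thus
$${\sf E}_{\sf P}(d{\sf Q}/d{\sf P})^2={\sf E}\exp\Big(\sum_t\mu_t^2\Big)\le\exp\{(A+BA^2)^2\}.\tag{A.10}$$

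In ordering $j$, each $u_{j'}$ with $j'\ne j$ is a uniformly random arrangement of $\lfloor n/2\rfloor$ ones. Its averages before and after $t$ converge in probability to $1/2$, uniformly in $t\in\mathcal T_n$. Apply Lemma 5, conditionally on the permutations, with the constant $(A+BA^2)/\sqrt n$ in place of $D$. It shows that $V^{(j)}(t,h)$ computed from $\mu$ alone equals $A_j\sqrt h\,w_{1/2}(t/n)+o_P(1)$, uniformly in $t$ and $h$.

By Theorem 1 and (A.9), the vector $\epsilon+d$ contributes $O_P(1)$ in each ordering, with a law that does not involve $A$. Hence there is a constant $C_2$, independent of $A$, such that for all large $n$ the event
$$\big|V^{(j)}(t,h)-A_j\sqrt h\,w_{1/2}(t/n)\big|\le C_2\quad\text{for all }j,\ t\in\mathcal T_n,\ h\in\mathcal H$$
occurs, and $V$ has a maximizer, with ${\sf Q}$-probability at least $1/2$.

The function $w_{1/2}$ has its unique maximum $1/2$ at $\tau=1/2$, and $1\in\mathcal H$. On the above event, therefore,
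$$T_n\le A/2+C_2,\qquad \widehat h^{1/2}w_{1/2}(\widehat\theta)\ge1/2-2C_2/A-o(1).$$
For a large fixed $A$, this forces $\widehat h\ge1/4$ and $|\widehat\theta-1/2|\le(1-2\delta)/8$. It also gives, for every $j\ge1$,
$$\max_tV^{(j)}(t,\widehat h)\ge A^2/5-C_2>T_n.$$
Since $\theta\to\delta$, the event in the theorem has ${\sf Q}$-probability at least $1/2$. By the Cauchy–Schwarz inequality and (A.10), its ${\sf P}$-probability is at least $\frac14\exp\{-(A+BA^2)^2\}$. $\Box$

**Proof of Theorem 4.** We use two classical facts. Marginals of log-concave functions are log-concave (Prékopa 1973). The probability that a centred Gaussian vector lies in a symmetric convex set does not increase when its covariance matrix increases (Anderson 1955).

Work in the Gaussian model with $\sigma=1$ and $\varphi_2=0$. Let $N=\lceil n^{1/(2s+1)}\rceil$, take $\zeta$ as in Lemma 4, and put
$$D(x)=c_2N^{-s}\sum_{j=0}^{N-1}U_j\,\zeta(Nx-j),$$
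where the $U_j$ are independent and uniform on $[-1,1]$. For a small $c_2\le1$, Assumption 3 always holds, and $\|D\|_2\ge c\rho^0$ with probability tending to one.

We have $Y=\epsilon+\sum_jU_jv_j$, where the vectors $v_j=(c_2N^{-s}\zeta(NX_t-j)1\{t\le k\})_{t\le n}$ have disjoint supports. With probability tending to one, each of the $N$ cells contains at most $2n/N$ regressors. Condition on such regressors. Then $\sum_jv_jv_j^\top\le2I_n$.

Let $\mathcal A$ be the acceptance set, and replace the $U_j$ one at a time by independent standard normal variables $Z_j$. As a function of one coefficient, with the others integrated out, the acceptance probability is even and log-concave. It is therefore nonincreasing in the absolute value of that coefficient. Since $|U_j|$ is stochastically smaller than $|Z_j|$,
$${\sf P}\Big(\epsilon+\sum_jU_jv_j\in\mathcal A\Big)\ge{\sf P}\Big(\epsilon+\sum_jZ_jv_j\in\mathcal A\Big)\ge{\sf P}(2\epsilon\in\mathcal A).$$
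After averaging over the regressors, the maximal probability of missing a change in $\mathcal P_1(c\rho^0)$ is at least ${\sf P}(2\epsilon\in\mathcal A)-o(1)$. The model $Y=2\epsilon$ belongs to $\mathcal P_0$, and its false alarm probability is $1-{\sf P}(2\epsilon\in\mathcal A)$. Adding the two proves the theorem. $\Box$

## References

Agranovsky ML, Quinto ET (1996) Injectivity sets for the Radon transform over circles and complete systems of radial functions. J Funct Anal 139:383–414

Aldroubi A, Gröchenig K, Huang L, Jaming P, Krishtal I, Romero JL (2021) Sampling the flow of a bandlimited function. J Geom Anal 31. arXiv:2004.14032

Anderson TW (1955) The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc Am Math Soc 6:170–176

Bosq D (1998) Nonparametric statistics for stochastic processes, 2nd edn. Springer, New York

Choi I, Kim I (2024) Computational-statistical trade-off in kernel two-sample testing with random Fourier features. arXiv:2407.08976

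Chwialkowski K, Ramdas A, Sejdinovic D, Gretton A (2015) Fast two-sample testing with analytic representations of probability measures. Adv Neural Inf Process Syst 28

Hestenes MR (1941) Extension of the range of a differentiable function. Duke Math J 8:183–192

Horowitz JL, Spokoiny VG (2001) An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. Econometrica 69:599–631

Ingster YI (1993) Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. Math Methods Stat 2

Jitkrittum W, Szabó Z, Chwialkowski K, Gretton A (2016) Interpretable distribution features with maximum testing power. Adv Neural Inf Process Syst 29

Lu YM, Vetterli M (2009) Spatial super-resolution of a diffusion field by temporal oversampling in sensor networks. Proc IEEE ICASSP

Madrid Padilla CM, Xu H, Wang D, Madrid Padilla OH, Yu Y (2023) Change point detection and inference in multivariable nonparametric models under mixing conditions. arXiv:2301.11491

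Mohr M, Neumeyer N (2020) Consistent nonparametric change point detection combining CUSUM and marked empirical processes. Electron J Stat 14. arXiv:1901.08491

Mohr M, Selk L (2020) Estimating change points in nonparametric time series regression models. Stat Pap 61. arXiv:1909.07178

Prékopa A (1973) On logarithmic concave measures and functions. Acta Sci Math (Szeged) 34:335–343

Su L, Xiao Z (2008) Testing structural change in time-series nonparametric regression models. Stat Interface 1:347–366

Ulanovskii A, Zlotnikov I (2021) Reconstruction of bandlimited functions from space–time samples. J Funct Anal 280. arXiv:2007.11366

Wang L (2008) Change-point estimation in long memory nonparametric models with applications. Commun Stat Simul Comput 37:48–61

Yang Q, Li Y-N, Zhang Y (2020) Change point detection for nonparametric regression under strongly mixing process. Stat Pap 61. arXiv:1910.14330
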